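# Limits of Direct Methods for the Marginal Problem in Different Calculi of AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal problem asks whether given low-dimensional knowledge representations are marginals of one global representation. For possibility measures and database relations an explicit formula settles it. For probability measures no such direct method has been known. Fix any collection of attribute sets without the running intersection property. We prove that a circuit of bounded depth which decides the probabilistic problem exactly for $n$ real entries, using arithmetic, maxima, minima and arbitrary rounding, needs size $2^{\Omega(n)}$ in the worst case. Checking a complete list of linear inequalities costs $2^{O(n\log n)}$. For frames with $d$ elements the lower bound is $2^{\Omega(d^2)}$ for probability measures and doubly exponential for belief functions. No complexity hypothesis is used. A second theorem admits arbitrary operations, but requires that the elements of each frame be treated symmetrically. When marginals are sums in a positive commutative monoid, one such formula decides the problem for all frames if and only if the addition is idempotent.

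## 1 Introduction

An expert system which receives its knowledge in low-dimensional pieces must find out whether they come from one global representation. This is the *marginal problem*. Studený [15] compared it in five calculi:

- probability measures,
- database relations,
- natural conditional functions (NCFs),
- possibility measures,
- belief functions, given by basic probability assignments (BPAs).

In one respect they behave alike. Pairwise compatibility of the pieces guarantees a global representation exactly when the collection $\mathcal S$ of their attribute sets has the running intersection property [2, 11, 15, 18]. We call such collections *acyclic* and all others *cyclic*.

On cyclic collections the calculi seem to differ. For possibility distributions it suffices to form $\pi_*(x)=\min_{S}\pi_S(x_S)$ and inspect its marginals, and the same method serves relations and NCFs [15]. Studený pointed out that no comparable *direct method* was known for probability, where one resorts to the limit of iterative proportional fitting [4].

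This paper shows that the difference is real. Theorem 1 concerns circuits built from arithmetic, maxima, minima and rounding. For fixed $\mathcal S$, bounded depth and frames with $d$ elements, the size needed to decide the problem exactly is as follows. The two lower bounds are new.

| calculus | $\mathcal S$ acyclic | $\mathcal S$ cyclic |
|---|---|---|
| relations, NCFs, possibility | $d^{O(1)}$ | $d^{O(1)}$ |
| probability | $d^{O(1)}$ | at least $2^{cd^2}$ |
| belief functions | $2^{d^{O(1)}}$ | at least $2^{c4^d}$ |

In terms of the number $n$ of prescribed entries that may be nonzero, the worst case in the last two calculi lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for every cyclic $\mathcal S$. Theorem 2 concerns symmetric formulas, in which any functions may occur. Among calculi based on positive monoids, it identifies idempotence as the exact condition for such a formula to exist on a cyclic collection.

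Several earlier results are close. For graphical models, the limit of iterative fitting is a rational function of the data only in the decomposable case [8]. That result concerns one particular solution and leaves other solutions and tests open. Attempts to find explicit criteria for three two-dimensional marginals are surveyed by Vlach [17]. De Loera and Onn [5] showed that this case encodes all rational polytopes. For integer tables, Atserias and Kolaitis [1] proved NP-completeness on every cyclic collection. The real problem, however, has a strongly polynomial sequential algorithm [16], so a lower bound must involve depth.

The closest lower bound is Mulmuley's, for parallel computation of maximum flows without bit operations [13] (see also [14]). From [5] and [13] one would expect a bound $2^{d^\varepsilon}$ for three marginals, provided that rounding is excluded. That technique counts the regions into which an algorithm cuts a space of parameters, and a single rounding can create infinitely many. Our proof instead follows a chain of faces of a polyhedral cone. Unlike [13], it puts no bound on the precision of the hard inputs. This is unavoidable in our model, where an input of bounded precision can be read completely in one step.

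Section 2 defines the calculi and the methods. Section 3 encodes linear systems as marginal problems with small frames. Section 4 proves the exponential bounds, and Section 5 treats symmetric formulas.

## 2 Basic definitions

Throughout, $\mathcal S$ is a fixed collection of nonempty sets whose union is a finite set $N$ of attributes. Unspecified constants depend only on $\mathcal S$, and on the depth when that is held fixed. Each $i\in N$ has a nonempty finite frame $X_i$. We write $X_S=\prod_{i\in S}X_i$, and $x_S$ for the projection of $x$ to $X_S$. Logarithms are binary.

**Definition 1 (additive calculus, BPA)**
Let $(K,+,0)$ be a commutative monoid which is *positive*, that is, $a+b=0$ implies $a=b=0$. In the *additive calculus* over $K$, knowledge about $S$ is a *table* $k:X_S\to K$. Its marginal on $T\subset S$ is $k^T(y)=\sum\{k(x);\ x_T=y\}$. The elements of $X_S$ are its *cells*.

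A *BPA* over $S$ is a probability distribution on the nonempty subsets of $X_S$, which are its cells. Its marginal on $T$ is the distribution of the projection of the random subset to $X_T$.

Probability distributions, relations, possibility distributions and NCFs are normalized tables over $([0,\infty),+)$, $(\{0,1\},\max)$, $([0,1],\max)$ and $(\{0,1,\dots,\infty\},\min)$ respectively.

**Definition 2 (compatibility, consistency)**
A collection $\{k_S;\ S\in\mathcal S\}$ is *compatible* if $(k_S)^{S\cap T}=(k_T)^{S\cap T}$ for all $S,T\in\mathcal S$. It is *consistent* if some representation $k$ over $N$, called a *solution*, satisfies $k^S=k_S$ for all $S\in\mathcal S$.

The collection $\mathcal S$ is acyclic if it can be ordered so that, for each set after the first, its intersection with the union of its predecessors lies in one predecessor. We use the following known fact (see [2] and [1, Theorem 1 and Lemma 3]).

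**Fact.** If $\mathcal S$ is cyclic, there is a set of attributes, say $J=\{1,\dots,r\}$ with $r\ge3$, such that the maximal sets among $S\cap J$, $S\in\mathcal S$, are either

**[a]** the sets $\{1,2\},\{2,3\},\dots,\{r,1\}$, or

**[b]** all subsets of $J$ with $r-1$ elements.

**Definition 3 (format)**
A *format* specifies the frames and, for each $S\in\mathcal S$, a list of cells outside which the prescribed distribution or BPA vanishes. If the lists have $n$ *entries* altogether, an input is a vector $p\in\mathbb R^n$. In the *full format of size $d$*, all frames have $d$ elements and all cells are listed.

A method may be designed separately for each format. It has to answer correctly only on compatible inputs.

**Definition 4 (rounding, circuit)**
A function $\varphi$ on $\mathbb R$ is a *rounding* if every nonempty open interval contains a nonempty open interval on which $\varphi$ is constant.

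A *circuit* is an acyclic network whose sources are the inputs and real constants. Its gates are sums, products, maxima and minima of any number of arguments, quotients (with $a/0=0$), and real-valued roundings. Its *size* is the number of nodes and wires, and its *depth* is the length of a longest path. It *decides* a format if its output is positive on consistent inputs and nonpositive on the other compatible inputs.

The sign, the integer part and any binary digit are roundings. Case distinctions and quantifiers over finite sets can therefore be expressed. A circuit that constructs a solution whenever one exists, as the formula for $\pi_*$ does, gives a deciding circuit once a check of its output is appended.

We prove the lower bounds for a more powerful model. It may solve algebraic equations, and it may process rounded values in any way at no cost.

**Definition 5 (reading, test)**
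A *reading of degree $D$* consists of a real polynomial $A(p,y)$ of total degree at most $D$ and a rounding $\varphi$. Its outcome on $p$ is the list $\varphi(y_1),\dots,\varphi(y_k)$, where $y_1<\dots<y_k$ are the real roots of $A(p,\cdot)$. If $A(p,\cdot)$ is the zero polynomial, the outcome is a special symbol.

An *$(R,s,D)$-test* works in $R$ rounds. Each round consists of at most $s$ readings of degree $D$, chosen as an arbitrary function of the outcomes of earlier rounds. The verdict on consistency is an arbitrary function of all outcomes.

**Lemma 1** A circuit of depth $\Delta\ge1$ and size $Z\ge2$ can be simulated by a $(\Delta+1,\,Z^2,\,2Z^\Delta)$-test.

Proof: We maintain the following. After $t$ rounds, the value of each node of depth at most $t$ is known to be $f(p)/g(p)$, for known polynomials $f,g$ of degree at most $Z^t$ with $g(p)\neq0$. Such a value is read by means of $A=gy-f$.

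Sums and products need no reading, and they multiply the degree bound by at most $Z$. For a quotient, read the sign of the divisor. For a maximum or minimum, read the signs of all differences of its arguments. A rounding gate is read directly and becomes a known constant. The last round reads the sign of the output. □

## 3 Linear systems as marginal problems

**Definition 6 (unit system)**
A *unit system* has unknowns $\xi_v\in[0,1]$. A *literal* is $\xi_v$ or $1-\xi_v$. Each equation $e$ states that a sum of $|e|\ge1$ literals of distinct unknowns equals $b_e$, where $0\le b_e\le|e|$. Every unknown occurs in some equation.

The system has *$\ell$ layers and width $W$* if its equations are divided into layers $1,\dots,\ell$, each with at most $W$ occurrences of literals, and each unknown occurs only in one layer or in two consecutive layers.

**Lemma 2** Let $\mathcal S$ be cyclic, and fix the left-hand sides of a unit system with $\ell$ layers and width $W$. There are a probabilistic format with $O(\ell W)$ entries and frames of $O(W\sqrt\ell)$ elements, and an affine map $b\mapsto p(b)$, with the following property. Whenever $0\le b_e\le |e|$ for all $e$, the input $p(b)$ is compatible, and it is consistent if and only if the system has a solution.

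The first step below adapts the device of [5], where an unknown is carried around a cycle of cells. The second step, which makes the frames small, uses an inequality of hypermetric type [6].

Proof: We construct nonnegative tables whose total does not depend on $b$. Division by this total gives $p(b)$.

$\boxed{1.}$ *The triangle $\{1,2\},\{1,3\},\{2,3\}$.*

We build a multigraph with vertex set $X_3$ and edge set $X_2$. Each equation $e$ contributes two vertices $e^+,e^-$, joined by two parallel edges $e,\bar e$.

Let $\xi_v$ occur in $e_1,\dots,e_k$. Traverse the edge $e_i$ from $e_i^+$ to $e_i^-$ if the literal is $\xi_v$, and in the opposite direction otherwise. Add $k$ new edges, the *links* of $v$, which join these traversals into a directed cycle $C_v$. The cycle $C_{\bar v}$ uses the same links, with $\bar e_i$ in place of $e_i$. The frame $X_1$ consists of all symbols $v$ and $\bar v$.

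Call a cell $(u,f,t)$ *admissible* if $f$ is an edge of $C_u$ and $t$ is an end of $f$. It is a *tail* or a *head* according to the direction of $f$ in $C_u$. Prescribe

- $Q_{12}(u,f)=1$ if $f$ lies on $C_u$, and $Q_{13}(u,t)=1$ if $t$ lies on $C_u$;
- $Q_{23}(f,t)=1$ if $t$ is an end of a link $f$;
- $Q_{23}(e,e^+)=Q_{23}(\bar e,e^-)=b_e$ and $Q_{23}(e,e^-)=Q_{23}(\bar e,e^+)=|e|-b_e$.

All other entries are zero.

A solution $Q$ vanishes outside the admissible cells. The tables $Q_{12}$ and $Q_{13}$ say that consecutive cells around $C_u$ have sum $1$. Equivalently, all tails of $C_u$ carry one number $\xi_u\in[0,1]$ and all heads carry $1-\xi_u$. The entries for links say that $\xi_{\bar v}=1-\xi_v$. Each of the four entries belonging to $e$ then expresses the equation $e$. So the solutions $Q$ correspond exactly to the solutions of the system.

For $b_e=|e|/2$ the system has the solution $\xi\equiv1/2$, so the tables are compatible. Their one-dimensional marginals do not depend on $b$. Hence they are compatible for every $b$.

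$\boxed{2.}$ *Smaller frames.*

Append an empty layer. Place the layers along a snake-like path in a square grid of side $O(\sqrt\ell)$, so that consecutive layers occupy adjacent points. The *site* of $e,\bar e,e^+,e^-$ is the point occupied by the layer of $e$.

For each unknown $\xi_v$ choose two consecutive layers containing all its occurrences. They occupy either a horizontal pair $(i,j),(i+1,j)$ or a vertical pair $(i,j),(i,j+1)$. In both cases let $(i,j)$ be the site of $v$, of $\bar v$ and of the links of $v$.

An element with site $(i,j)$ receives a *height* $h$:

- in $X_1$ it is $i+1$ in the horizontal case and $i$ in the vertical case;
- in $X_2$ it is $-i-j$;
- in $X_3$ it is $j$.

For a triple $x$ put $\sigma(x)=h(x_1)+h(x_2)+h(x_3)$ and $\pi(x)=(h(x_1),h(x_3))$. Let $x$ be admissible, and let $x_1$ have site $(i,j)$. In the horizontal case $h(x_3)=j$, and $h(x_2)$ is $-i-j$ or $-i-j-1$. In the vertical case either $x_2$ and $x_3$ have the same site, or $x_2$ is a link and $h(x_3)\in\{j,j+1\}$. In all cases $\sigma(x)\in\{0,1\}$, and the sites of $x_1,x_2,x_3$ are within distance $1$ of $\pi(x)$ in the maximum norm.

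Each frame has $O(W)$ elements at each site, and we number them. The *code* of an element consists of its height, its site modulo $5$, and its number. Each frame has $O(W\sqrt\ell)$ codes. Note that $\sigma$ and $\pi$ are defined on triples of codes. If two such triples have $\sigma\in\{0,1\}$ and agree in two places, their values of $\pi$ are within distance $1$. This has two consequences.

(A) *If the codes of two admissible cells agree in two places, then the cells agree in these places.* Indeed, the sites concerned are within distance $3$ and congruent modulo $5$. They are therefore equal, and so are the numbers.

(B) *Let $c$ be a triple of codes with $\sigma(c)\in\{0,1\}$. Suppose it agrees with the code of an admissible cell $x$ in places $1,2$, and with the code of an admissible cell $x'$ in places $2,3$. Then $c$ is the code of an admissible cell.* Indeed, the sites of $x_2$ and $x_2'$ are within distance $4$, so $x_2=x'_2$. Thus $(x_1,x_2,x'_3)$ is admissible.

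Replace the frames by their sets of codes, and the tables by their images. Compatibility is preserved, and the image of a solution is a solution.

Conversely, let $Q'$ solve the new problem. The function $\sigma(\sigma-1)$ is nonnegative, and it is a sum of functions of at most two heights. Hence $\sum_c Q'(c)\,\sigma(c)(\sigma(c)-1)$ is a fixed linear function of the prescribed tables, with coefficients depending only on heights. It does not depend on $b$, because $e,\bar e$ have equal heights and so do $e^+,e^-$. It is zero for $b_e=|e|/2$, as the solution $\xi\equiv1/2$ shows.

So $Q'$ is concentrated on $\sigma\in\{0,1\}$, and by (B) on the codes of admissible cells. By (A) it pulls back to a solution of the original problem.

$\boxed{3.}$ *An arbitrary cyclic collection.*

This step applies to the triangle of either preceding step. Take $J$ from the Fact.

In case **[a]**, give the attributes $3,\dots,r$ the frame $X_3$. Prescribe $Q_{12}$ and $Q_{23}$ as before, and $Q_{13}$ on $\{1,r\}$. On each $\{i,i+1\}$ with $3\le i<r$, put the marginal $(Q_{13})^{\{3\}}$ on the diagonal. These tables are compatible, and their solutions correspond to those of the triangle.

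In case **[b]**, give the attributes $4,\dots,r$ the frame $\{0,1\}$, and let $\beta$ be the vector of their values. Put $\bar b_e=|e|-b_e$.

- A table omitting an attribute $i\ge4$ is the indicator of admissibility of the first three coordinates.
- The tables omitting $3$ and $2$ are $Q_{12}$ and $Q_{13}$, for every $\beta$.
- The table omitting $1$ is $Q_{23}$, formed with $b$ if $\sum\beta_i$ is even and with $\bar b$ otherwise.

The slice $\beta=0$ of a solution solves the triangle. Conversely, from a solution $Q$ of the triangle we get a solution by putting, on admissible cells, $Q$ in the even slices and $1-Q$ in the odd slices. The tables are thus compatible for $b_e=|e|/2$. The part depending on $b$ sums to zero along each of its attributes, so they are compatible for all $b$.

Finally, give one-element frames to the attributes outside $J$. For $S\in\mathcal S$ prescribe the marginal on $S\cap J$ of a constructed table whose attribute set contains $S\cap J$. Only $O(\ell W)$ entries can be nonzero. □

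## 4 Direct methods for probability measures and belief functions

We now construct a cone which has a short linear description, but in which membership cannot be decided in few rounds. Near many of its rays it looks like a cone of the same kind in one dimension less. The folding inequalities are in the spirit of Ben-Tal and Nemirovski [3]. The successive removal of directions resembles the decomposition of Frank and Tardos [7].

Fix integers $m\ge1$ and $\kappa\ge3$, and put $\mu=4^{-\kappa}/(2m)$. Let $T_w(y)=2|y|-w$, and let $T_w^t$ be its $t$-th iterate. For $w\in\mathbb R$ and $y\in\mathbb R^k$, where $1\le k\le m$, put

$$g(w,y)=\sum_{j=1}^k\sum_{t=1}^\kappa4^{-t}\,T_w^t(y_j),\qquad B(w,y)=\bigl(T_w^\kappa(y_j)\bigr)_{j=1}^k .$$

Define functions on $\mathbb R^{k+1}$ by $\Phi_0=0$ and

$$\Psi_k(w,y)=g(w,y)+\mu\,\Phi_{k-1}(B(w,y)),\qquad \Phi_k(w,y)=g(w,y)+\mu\,\Psi_k(w,B(w,y)).$$

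Thus $y$ passes through two *blocks* of $\kappa$ foldings. Its first coordinate then takes over the role of $w$. All these functions are positively homogeneous, so

$$E_k=\{(x,z);\ z\ge\Phi_k(x)\}$$

is a cone in $V_k=\mathbb R^{k+1}\times\mathbb R$.

**Lemma 3** There are an open neighbourhood $U$ of $0$ in $V_m$ and a unit system with $O(m\kappa)$ layers and width $O(m)$, whose right-hand sides are affine functions of $v\in U$, such that the system has a solution if and only if $v\in E_m$.

Proof: $\boxed{1.}$ *All $\Phi_k$ and $\Psi_k$ are $2m$-Lipschitz in the $\ell_1$-norm.*

The function $T_w^t(y)$ is $2^t$-Lipschitz in $y$ and $(2^t-1)$-Lipschitz in $w$. Hence $g$ is $m$-Lipschitz, and $(w,y)\mapsto(w,B(w,y))$ is $m2^\kappa$-Lipschitz. The claim follows by induction, since $m+\mu\cdot2m\cdot m2^\kappa\le2m$.

$\boxed{2.}$ *Foldings may be relaxed to inequalities.*

Suppose that $y^0,\dots,y^\kappa\in\mathbb R^k$ satisfy
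$$y_j^t\ge2|y_j^{t-1}|-w\qquad(1\le t\le\kappa).\tag{1}$$
Put $\varepsilon_j^t=y^t_j-T_w^t(y^0_j)$. Then $\varepsilon_j^t\ge-2|\varepsilon_j^{t-1}|$, and therefore $\varepsilon_j^t\ge|\varepsilon_j^t|-4|\varepsilon_j^{t-1}|$. Summing with weights $4^{-t}$ gives $\sum_t4^{-t}\varepsilon_j^t\ge4^{-\kappa}|\varepsilon_j^\kappa|$. Since $4^{-\kappa}=2m\mu$, every $2m$-Lipschitz function $F$ satisfies
$$\sum_{j,t}4^{-t}y_j^t+\mu F(y^\kappa)\ \ge\ g(w,y^0)+\mu F(B(w,y^0)).\tag{2}$$

Starting from $v=(x,z)$, run through the $2m$ blocks of $\Phi_m$, with (1) in place of exact folding. Keep a further quantity $\zeta$, initially equal to $z$. Replace it by $4\zeta-\sum_jy_j^t$ at each folding, and by $2m\zeta$ at the end of each block. A whole block thus replaces $\zeta$ by $(\zeta-\sum_{j,t}4^{-t}y_j^t)/\mu$. Require $\zeta\ge0$ at the end.

Apply (2) from the last block to the first, with $F=\Phi_{k-1}$ or $F=\Psi_k(w,\cdot)$. This shows that the requirements imply $z\ge\Phi_m(x)$. Conversely, if $z\ge\Phi_m(x)$, exact folding meets them.

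$\boxed{3.}$ *The unit system.*

Use one layer for each of the steps above, with fresh unknowns for the current $w$, $y$ and $\zeta$. Write each inequality (1) as two equations with nonnegative slack unknowns, and $\zeta\ge0$ as one. Remove the coefficients $2$, $4$ and $2m$ by introducing copies of unknowns. Each layer then has $O(m)$ occurrences of unknowns, all with coefficients $\pm1$. The first layer equates unknowns with the coordinates of $v$, and all other equations are homogeneous.

Write each unknown other than a slack as $\xi-1/2$, and restrict all $\xi$ and all slacks to $[0,1]$. The values given by exact folding depend continuously on $v$ and vanish at $v=0$. So they respect these bounds for $v\in E_m\cap U$, if $U$ is small.

Moving constants to the right turns each equation into one between a sum of literals and a number $b_e$. In the first layer, $b_e$ is $1/2$ plus a coordinate of $v$. Elsewhere $b_e$ is constant, and it lies in $[0,|e|]$ because there is a solution for $v=0$. □

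The next lemma says that no polynomial of low degree vanishes on all the rays at which the cone reproduces itself.

**Lemma 4** Let $1\le k\le m$, and let $H$ be a nonzero polynomial on $V_k$ of degree less than $2^{\kappa-2}$. Then there are $u\in V_k$ and a linear surjection $L:V_k\to V_{k-1}$ with kernel $\mathbb Ru$ such that

(i) $H$ does not vanish identically on $\mathbb Ru$;

(ii) $E_k$ and $L^{-1}(E_{k-1})$ coincide near $tu$, for every $t>0$.

Proof: Write $T=T_1$. Iterating the identity $y^2=(Ty)^2/4+Ty/2+1/4$ gives the classical expansion of the parabola in sawtooth functions (used, for example, in [19]). With the Euclidean norm it reads
$$2g(1,y)=\|y\|^2-4^{-\kappa}\|B(1,y)\|^2-\text{const}.$$

On $[-1,1]$ the function $T^\kappa$ has $2^\kappa$ linear pieces of equal length, each mapped onto $[-1,1]$. Let $G$ be the set of midpoints of the $2^{\kappa-1}$ increasing pieces. For $a,b\in G^k$ put $y=a+2^{-\kappa}b$. Then $B(1,y)=b$ and $B(1,b)=0$, so
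$$2\Phi_k(1,y)=\|y\|^2-(4^{-\kappa}-\mu)\|b\|^2-\text{const}.$$

Hence the point $u=(1,y,\Phi_k(1,y))$ is given by a quadratic map of $(a,b)$. Since $\mu\neq4^{-\kappa}$, the image of $\mathbb R^{2k}$ under this map has an interior point in the hyperplane $w=1$.

Let $H_0$ be a nonzero homogeneous component of $H$. It does not vanish identically on that hyperplane. Its composition with the quadratic map is therefore a nonzero polynomial of degree less than $|G|$. Such a polynomial cannot vanish on all of $G^{2k}$. Choose $a,b\in G^k$ with $H_0(u)\ne0$. This gives (i).

We have $T^{2\kappa}y_j=0$, whereas the successive images of $0$ under $T$ are $-1,1,1,\dots$. So none of $y_j,Ty_j,\dots,T^{2\kappa-1}y_j$ is zero. All foldings in the first two blocks are therefore linear near $(1,y)$, and there
$$\Phi_k(x)=\theta(x)+\mu^2\,\Phi_{k-1}(Mx),$$
where $\theta$ is a linear form and $M(w,y')=4^\kappa(y'-wy)$. Put
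$$L(x,z)=\bigl(Mx,\ \mu^{-2}(z-\theta(x))\bigr).$$
This map is surjective, has kernel $\mathbb Ru$, and satisfies (ii) for $t=1$. Both sets in (ii) are cones, so (ii) holds for all $t>0$. □

**Lemma 5** Let $m=2R$ and $2^{\kappa-2}>4sD^2$. Then no $(R,s,D)$-test with input $v\in V_m$ decides membership in $E_m$ on an open neighbourhood $U$ of $0$.

Proof: A *position of level $k$* consists of a linear surjection $\Lambda:V_m\to V_k$ and an open set $O\subset U$ which meets $F=\ker\Lambda$, such that
$$E_m\cap O=\Lambda^{-1}(E_k)\cap O.$$
The identity map and $U$ form a position of level $m$. We show that, by descending two levels, we can make the outcomes of one more round constant on $O$.

$\boxed{1.}$ *Given a position of level $k\ge1$ and a nonzero polynomial $H$ on $V_m$ of degree less than $2^{\kappa-2}$, there is a position of level $k-1$ with $O'\subset O$, $F'\supset F$ and $H\not\equiv0$ on $F'$.*

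Let $\iota$ be a linear right inverse of $\Lambda$. Since $V_m=F\oplus\iota V_k$, there is $f\in F$ such that $H(f+\iota(\cdot))$ is a nonzero polynomial on $V_k$. Apply Lemma 4 to it, and put $\Lambda'=L\Lambda$. Then $F'=F+\mathbb R\,\iota u$, so $H\not\equiv0$ on $F'$.

Take $v\in O\cap F$, and $t>0$ so small that $v'=v+t\,\iota u$ lies in $O$. Then $v'\in F'$ and $\Lambda v'=tu$. By Lemma 4(ii), a small neighbourhood of $v'$ serves as $O'$.

$\boxed{2.}$ *Two polynomials attached to a reading $(A,\varphi)$.*

If $A=0$, the outcome is constant and we ignore the reading. Otherwise we may assume that $A(v,y)$ is squarefree, since removing repeated factors does not change the outcome. Write $A=A_0(y)A_1(v,y)$, where $A_1$ has no nonconstant factor depending on $y$ alone. Form the resultants
$$H_1(v)=\operatorname{Res}_y(A,\partial_yA),\qquad H_2(v,v')=\operatorname{Res}_y\bigl(A_1(v,y),A_1(v',y)\bigr).$$
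If $A$ does not involve $y$, take $H_1=A$ instead. If $A_1$ does not involve $y$, take $H_2=1$.

Both polynomials have degree at most $2D^2$. The first is nonzero because $A$ is squarefree. The second is nonzero because a common factor of $A_1(v,y)$ and $A_1(v',y)$ could depend only on $y$.

$\boxed{3.}$ *One round.*

Suppose that the outcomes of all earlier rounds are constant on $O$. Then the readings of the next round are the same throughout $O$. Let $H(v,v')$ be the product of all their polynomials $H_1(v)H_2(v,v')$. It is nonzero and has degree at most $4sD^2$.

Choose $v'$ with $H(\cdot,v')\not\equiv0$ and apply step 1. The new kernel contains a point $v$ with $H(v,\cdot)\not\equiv0$. Apply step 1 again, to $H(v,\cdot)$. We reach a position two levels lower, again denoted by $\Lambda,O,F$, such that $H\not\equiv0$ on $F\times F$.

Now treat the readings one at a time, shrinking $O$ so that it still meets $F$. Choose a point of $O\cap F$ where $H_1\neq0$. There $A(v,\cdot)$ has its full degree in $y$ and only simple roots. After shrinking $O$ around this point, the real roots are continuous functions $y_1(v)<\dots<y_q(v)$. Each of them is either a constant root of $A_0$, or a root of $A_1(v,\cdot)$ throughout $O$.

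A root of the second kind cannot be constant on a nonempty open subset of $O\cap F$. Otherwise $H_2$ would vanish on an open subset of $F\times F$, and so on all of $F\times F$. The values of such a root on $O\cap F$ therefore contain an open interval. Choose a point of $O\cap F$ at which its value lies in an open interval where $\varphi$ is constant, and shrink $O$ around that point. After finitely many such steps, all outcomes of the round are constant on $O$.

$\boxed{4.}$ *The verdict.*

After $R$ rounds we have a position of level $0$, and the verdict is constant on $O$. But $\Lambda(O)$ is a neighbourhood of $0$, and $E_0$ is the half-plane $z\ge0$. So $O$ contains points both inside and outside $E_m$. □

We can now prove the main result.

**Theorem 1** For every cyclic $\mathcal S$ there is a constant $C$ with the following property. Let $R,s,D$ be positive integers and $\lambda=\log(2sD)$.

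(i) Both for probability distributions and for BPAs, there is a format with at most $CR^2\lambda$ entries on which no $(R,s,D)$-test decides consistency.

(ii) If $d^2\ge CR^3\lambda$, no $(R,s,D)$-test decides consistency of probability distributions in the full format of size $d$.

(iii) If $4^d\ge CR^3\lambda$, no $(R,s,D)$-test decides consistency of BPAs in the full format of size $d$.

Proof: Take $m=2R$ and $\kappa=\lfloor\log(sD^2)\rfloor+5$. Lemmas 3 and 2 give an affine map from $U$ to compatible probabilistic inputs, under which the image of $v$ is consistent exactly when $v\in E_m$. The format has $O(m^2\kappa)$ entries, and its frames have $O(m\sqrt{m\kappa})$ elements.

An affine substitution does not raise the degree of a reading. So a test for this format would contradict Lemma 5. This proves (i) for probability. Adding unused elements to the frames proves (ii).

For BPAs, choose frames $Y_i$ and injections $\gamma_i$ from $X_i$ to the nonempty subsets of $Y_i$. To a distribution $P_S$ assign the BPA which gives the mass $P_S(x)$ to $\prod_{i\in S}\gamma_i(x_i)$. This linear assignment respects marginals, so it preserves compatibility and consistency.

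Conversely, suppose that these BPAs have a solution, and view it as a random subset of $Y_N$. Almost surely its projection to each $Y_S$ is one of the above products. Its one-dimensional projections are then $\gamma_i(x_i)$ for a unique $x\in X_N$, and $x_S$ has distribution $P_S$. Hence the $P_S$ are consistent.

The number of entries is unchanged, which gives (i) for BPAs. Frames $Y_i$ with $d$ elements suffice when $|X_i|\le2^d-1$, which gives (iii). □

**Consequence 1** For every cyclic $\mathcal S$ there is $c>0$ such that circuits of depth $\Delta\ge1$ deciding consistency need size at least

- $2^{cn/\Delta^3}$ on some format with at most $n$ entries, in either calculus;
- $2^{cd^2/\Delta^4}$ on the full probabilistic format of size $d$;
- $2^{c4^d/\Delta^4}$ on the full BPA format of size $d$.

Proof: By Lemma 1, a circuit of size $Z$ gives a test with $R\le2\Delta$ and $\lambda\le5\Delta\log Z$. Apply Theorem 1. □

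**Remark** For each fixed $\Delta\ge4$, the first bound is optimal up to a factor $O(\log n)$ in the exponent. Indeed, the consistent inputs are those lying in a cone with at most $n^{|\mathcal S|}$ generators. There is one generator for each choice of listed cells that are the projections of a single global cell. Every facet is spanned by fewer than $n$ generators, so $2^{O(n\log n)}$ linear inequalities describe the cone. A circuit of depth $4$ checks them all. If the sets in $\mathcal S$ have at most two attributes, the same argument shows that the second bound is optimal up to a factor $O(\log d)$ in the exponent.

The exponent $d^2$ also excludes criteria in the style of Hall's marriage theorem [9], which impose inequalities for all subsets of the frames.

**Consequence 2** Let $\mathcal S$ be cyclic. Consider a fixed expression built from the operations of Definition 4, whose sums, products, maxima, minima and quantifiers range over elements, subsets, partitions or orderings of individual frames. No such expression decides probabilistic consistency for all frames. For BPAs the same holds even if the ranges may also consist of all subsets of $X_S$, for any $S\subset N$.

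Proof: On frames with $d$ elements the expression unfolds into a circuit of bounded depth. Its size is $2^{O(d\log d)}$ in the first case and $2^{d^{O(1)}}$ in the second. For large $d$ this contradicts Consequence 1. □

## 5 Symmetric formulas in additive calculi

Definition 4 does not provide exact exponentials or logarithms, and it refers only to real numbers. We now allow arbitrary operations on arbitrary values. In exchange, the method may not refer to the names of the elements of a frame.

**Definition 7 (symmetric formula)**
Each variable ranges over one frame, and a frame may have any number of variables. *Terms* are formed as follows.

- An entry of a prescribed table, with variables as arguments, is a term. So is the truth value of the equality of two variables.
- Any function of finitely many terms is a term.
- Any function of the multiset of values which a term takes, as one variable runs through its frame, is a term. This operation is an *aggregation*.

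The *rank* of a term is the depth of nesting of its aggregations. A *symmetric formula* is a term without free variables.

The possibilistic test of [15] is a symmetric formula. So is a fixed number of cycles of iterative proportional fitting from the uniform distribution, followed by a comparison of entropies or divergences.

**Theorem 2** Let $\mathcal S$ be cyclic, and let $K$ be a positive commutative monoid.

(i) If $a+a=a$ for all $a\in K$, one symmetric formula decides consistency of tables over $K$ for all frames.

(ii) Otherwise, for every $\rho$ there are two compatible collections on the same frames of $O(2^\rho)$ elements, one consistent and one not, on which all symmetric formulas of rank at most $\rho$ agree. For $K=([0,\infty),+)$ both can be taken to consist of probability distributions.

Part (i) is the argument of [15], adapted to the possible absence of minima. The last step of the proof is a locality argument of the kind known for logics with aggregation [10, 12].

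Proof: $\boxed{1.}$ *The idempotent case.*

Write $a\le b$ if $a+b=b$. This is a partial order in which sums are least upper bounds. Consider the following condition: for every $S\in\mathcal S$ and $y\in X_S$ there are elements $c_S(x)$, indexed by the $x\in X_N$ with $x_S=y$, whose sum is $k_S(y)$ and which satisfy $c_S(x)\le k_T(x_T)$ for all $T\in\mathcal S$.

A solution provides such elements. Conversely, if they exist, put $k=\sum_Sc_S$. Then $k_T=(c_T)^T\le k^T\le k_T$ for every $T$, so $k$ is a solution.

The condition for given $S$ and $y$ depends only on the multiset of the vectors $(k_T(x_T))_{T\in\mathcal S}$ with $x_S=y$. Hence the whole condition is a symmetric formula.

$\boxed{2.}$ *Two collections.*

Let $a+a\ne a$ and $M=2^{\rho+1}$. Consider the unit system with the following equations, for $\alpha\in\{0,1\}$:
$$\xi_{\alpha,1}=\alpha,\qquad \xi_{\alpha,j}+(1-\xi_{\alpha,j+1})=1\quad(1\le j<M),\qquad \xi_{\alpha,M}=\alpha .$$
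For each $\alpha$, number these equations $0,\dots,M$. The system *crossed at $j$*, where $1\le j<M$, has $\xi_{1-\alpha,j+1}$ in place of $\xi_{\alpha,j+1}$ in both equations numbered $j$.

Apply steps 1 and 3 of the proof of Lemma 2, without step 2 and without normalization. The entries are nonnegative integers. Replace each entry $q$ by the $q$-fold sum of $a$. Call the resulting collection $I$ for the original system, and $I_j$ for the system crossed at $j$.

These collections are compatible and have the same frames, of size $O(M)$. The solution $\xi_{\alpha,j}=\alpha$ shows that $I$ is consistent. In the probabilistic case, choose $a$ so that the common total is $1$.

$\boxed{3.}$ *$I_j$ is inconsistent.*

By positivity, a solution would give a solution of the triangle which vanishes outside the admissible cells. Call $c\in K$ *negligible* if $c+a=a$. If $c$ is negligible and $c+c'=a=c'+c''$, then
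$$c''+a=c''+c'+c=a+c=a,$$
so $c''$ is negligible too.

Consequently, if one tail of a cycle $C_v$ carries a negligible value, then all its tails do. For an equation $e$ with two literals, the entry $Q_{23}(e,e^+)=a$ is the sum of a tail of one unknown and a head of the next. That head and a neighbouring tail also have sum $a$. So negligibility passes from the tails of one unknown to the tails of the next.

In $I_j$, the chain which starts with a tail equal to $0$ ends with a tail equal to $a$. This gives $a+a=a$, a contradiction.

$\boxed{4.}$ *Formulas do not detect the crossing.*

An element of a frame which stems from $\xi_{\alpha,j}$, or from an equation numbered $j$, has *level* $j$. Elements of the added frames with one or two elements have no level. For $j<j'$, exchanging the two values of $\alpha$ on the levels $j+1,\dots,j'$ is an isomorphism between $I_j$ and $I_{j'}$.

We claim the following. Let a term have rank at most $q$, let $2^q\le j\le M-2^q$, and let the values of its free variables avoid the levels in $(j-2^q,\,j+2^q]$. Then the term has the same value in $I$ and in $I_j$.

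We use induction on the term. The constructed tables of $I$ and $I_j$ differ only in entries involving both levels $j$ and $j+1$. These entries are matched by exchanging $\alpha$ on level $j+1$. So the tables and their marginals agree at arguments avoiding these two levels. Equalities of variables and functions of terms cause no difficulty.

Consider an aggregation over a variable $x$, and put $\delta=2^{q-1}$. If the value of $x$ has level at most $j$, or no level, pass from $I_j$ to $I_{j+\delta}$. Otherwise pass to $I_{j-\delta}$. In both cases the isomorphism fixes the values of $x$ and of the free variables, and the induction hypothesis applies with $q-1$. The aggregated term therefore has the same value in $I$ and in $I_j$ for every value of $x$. This proves the claim.

Taking $q=\rho$ and $j=2^\rho$ completes the proof. □

## 6 Conclusion

The running intersection property was known to mark the collections for which compatibility implies consistency. For probability measures and belief functions it also marks those for which consistency can be decided exactly by circuits of bounded depth and of size polynomial in the input. Beyond it, the exponent needed in the worst case is within a logarithmic factor of that for listing all inequalities. The possibilistic method works on every collection because the maximum is idempotent. On a cyclic collection, no additive calculus without this property has a single symmetric formula for all frames.

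Both theorems concern exact consistency, and they do not limit methods that are content with approximate marginals. They also leave open the case of formulas which use exact transcendental functions and refer to the names of frame elements at the same time.
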